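# A short proof of the explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steinwart, Hush, and Scovel found an orthonormal basis of the reproducing kernel Hilbert space (RKHS) of a Gaussian RBF kernel on a set with non-empty interior, together with an isometric extension of this RKHS into a weighted space of entire functions. We give a short, self-contained proof of their theorem. The point is that Gaussians with real centers have the reproducing property in both spaces, so that a single density argument describes both. No moment integrals, termwise integration, or prior theory of the complex space are needed.

**Index Terms:** Gaussian RBF Kernels, Reproducing Kernel Hilbert Spaces, Bargmann Spaces

## 1 Introduction

A learning algorithm that uses a Gaussian RBF kernel selects its output from the RKHS of this kernel, and hence one wants to know the elements and the norm of this space. For input sets $X\subset\mathbb R^d$ with non-empty interior, both are given by the main result of Steinwart, Hush, and Scovel [1, Thm. 3.7]. It has a real part, which says that certain weighted monomials form an orthonormal basis (ONB). It also has a complex part, which says that every function in the RKHS extends to an entire function and that its norm is a weighted $L_2$-norm of the extension.

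In [1] the space of entire functions is analyzed first, and the results are then transferred to $X$. Later Minh [2], [3] proved the real part directly (see also the general criterion [4, Thm. 4.1]). His argument does not involve the integral norm, so the complex part still requires a second argument, taken from the theory of Bargmann spaces (see e.g. [5] and [6]). The purpose of this note is to remove that second argument. We arrange the proof of the real part so that, after one use of the mean value property, it also proves the complex part.

Section 2 fixes the notation and lists the textbook facts we use. Section 3 states the results and compares our route with the earlier ones. All proofs are in Section 4.

## 2 Preliminaries

Throughout, $\sigma>0$ and $d\in\mathbb N$ are fixed, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and inner products are linear in the first argument. For $z,w\in\mathbb C^d$ we write $z\cdot w:=\sum_j z_jw_j$, $z^2:=z\cdot z$, and $|z|^2:=z\cdot\bar z$. We use the usual multi-index notation, and $\ell_2(\mathbb K)$ is the Hilbert space of square-summable families $(b_\nu)_{\nu\in\mathbb N_0^d}$ in $\mathbb K$. Moreover, we put
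$$k_w(z):=\exp\bigl(-\sigma^2(z-\bar w)^2\bigr),\qquad z,w\in\mathbb C^d .$$
For real arguments this is the Gaussian RBF kernel. The two spaces of interest are the following.

**Definition 2.1** For non-empty $X\subset\mathbb R^d$, the *Gaussian RKHS* $H_\sigma(X)$ is the real Hilbert space of functions $X\to\mathbb R$ that contains $k_x|_X$ for all $x\in X$ and satisfies $\langle f,k_x|_X\rangle=f(x)$ for all $f\in H_\sigma(X)$ and $x\in X$.

By the last identity, norm convergence in $H_\sigma(X)$ implies pointwise convergence.

**Definition 2.2** Let $dz$ be the Lebesgue measure on $\mathbb C^d$ and
$$d\mu(z):=\Bigl(\frac{2\sigma^2}{\pi}\Bigr)^d e^{\sigma^2(z-\bar z)^2}\,dz=\Bigl(\frac{2\sigma^2}{\pi}\Bigr)^d e^{-4\sigma^2|\operatorname{Im}z|^2}\,dz .$$
Then $H_{\sigma,\mathbb C^d}$ is the space of entire functions in $L_2(\mu)$, with the inner product of $L_2(\mu)$.

We do not assume that $H_{\sigma,\mathbb C^d}$ is complete or that its point evaluations are continuous.

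From real analysis we need Fubini's theorem, the Riesz representation theorem, and the fact that a Cauchy sequence in $L_2(\mu)$ has a limit to which a subsequence converges almost everywhere. From complex analysis we need three facts:

- A power series that converges absolutely on $\mathbb C^d$ defines an entire function, and this function determines the coefficients.
- An entire function that vanishes on a non-empty open subset of $\mathbb R^d$ is zero. This *identity theorem* follows by applying the one-dimensional version to one variable after the other.
- The mean of an entire function of one variable over the unit circle is its value at $0$.

## 3 Results

The basis functions of [1] are
$$e_\nu(z):=\sqrt{\frac{(2\sigma^2)^{|\nu|}}{\nu!}}\;z^\nu e^{-\sigma^2z^2},\qquad \nu\in\mathbb N_0^d,\ z\in\mathbb C^d .$$
They are real on $\mathbb R^d$, and the exponential series gives
$$\sum_\nu e_\nu(z)\overline{e_\nu(w)}=e^{-\sigma^2z^2-\sigma^2\bar w^2+2\sigma^2z\cdot\bar w}=k_w(z). \tag{1}$$
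Taking $w=z$ we see that $\Phi(z):=\bigl(\overline{e_\nu(z)}\bigr)_\nu$ lies in $\ell_2(\mathbb C)$. For $b\in\ell_2(\mathbb C)$ we can therefore define
$$Sb(z):=\langle b,\Phi(z)\rangle=\sum_\nu b_\nu e_\nu(z),\qquad z\in\mathbb C^d, \tag{2}$$
and (1) becomes $S\Phi(w)=k_w$. The series (2) converges absolutely by the Cauchy–Schwarz inequality, and it is $e^{-\sigma^2z^2}$ times a power series. Hence $Sb$ is entire, and $Sb=0$ implies $b=0$.

Our first result says that $H_{\sigma,\mathbb C^d}$ behaves like $H_\sigma(X)$ at real points.

**Lemma 3.1** *For all $x\in\mathbb R^d$ and $g\in H_{\sigma,\mathbb C^d}$ we have $k_x\in H_{\sigma,\mathbb C^d}$ and $\langle g,k_x\rangle=g(x)$.*

This is enough to describe both spaces at once.

**Theorem 3.2** *Let $X\subset\mathbb R^d$ have non-empty interior. Then the maps*
$$\ell_2(\mathbb R)\to H_\sigma(X),\quad b\mapsto Sb|_X,\qquad\text{and}\qquad \ell_2(\mathbb C)\to H_{\sigma,\mathbb C^d},\quad b\mapsto Sb,$$
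*are isometric isomorphisms.*

Composing the second map with the inverse of the first gives the main result of [1]. We state it together with the series representation on which it is based.

**Theorem 3.3 (Steinwart, Hush, and Scovel)** *Let $X\subset\mathbb R^d$ have non-empty interior. Then $(e_\nu|_X)$ is an ONB of $H_\sigma(X)$. For each $f\in H_\sigma(X)$ there is exactly one $b\in\ell_2(\mathbb R)$ with*
$$f(x)=\sum_\nu b_\nu e_\nu(x),\qquad x\in X .$$
*This series converges absolutely, and $b_\nu=\langle f,e_\nu|_X\rangle$. Moreover, $\hat f:=\sum_\nu b_\nu e_\nu$ converges in $H_{\sigma,\mathbb C^d}$, and the $\mathbb R$-linear operator $f\mapsto\hat f$ satisfies*
$$\operatorname{Re}\hat f|_X=\hat f|_X=f\qquad\text{and}\qquad\|\hat f\|^2_{H_{\sigma,\mathbb C^d}}=\|f\|^2_{H_\sigma(X)}=\sum_\nu b_\nu^2 .$$

The results that precede this theorem in [1], namely Lemma 3.1 through Proposition 3.6 there, now become consequences.

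**Corollary 3.4** *The following statements hold.*

*i) $H_{\sigma,\mathbb C^d}$ is a Hilbert space with ONB $(e_\nu)$ and reproducing kernel $(z,w)\mapsto k_w(z)$. Its elements satisfy $|g(w)|\le e^{2\sigma^2|\operatorname{Im}w|^2}\|g\|$ for all $w\in\mathbb C^d$.*

*ii) Let $X$, $f$, and $b$ be as in Theorem 3.3. Then the $g\in H_{\sigma,\mathbb C^d}$ with $\operatorname{Re}g|_X=f$ are precisely the functions $S(b+ic)$ with $c\in\ell_2(\mathbb R)$. Among them, $\hat f$ is the unique one of minimal norm.*

The integral norm also quickly yields the next result, which is due to [1, Cor. 3.9] for constants and to [2] for polynomials.

**Corollary 3.5** *If $f\in H_\sigma(X)$ agrees with a polynomial on an open ball contained in $X$, then $f=0$.*

**Remark 3.6** The tools we use are classical. The expansion (1) and the independence of the monomials are the ingredients of Minh's proof [2], [3]. Comparing inner products on the span of the kernel functions is the usual way to show that a kernel determines its RKHS (see [7] and the proof of [4, Thm. 4.1]). Lemma 3.1 adapts a known derivation of the reproducing formula of the Bargmann space, in which the formula at the origin is moved by weighted translations (see [6, Sect. 4.1]). Since we need only real points, ordinary translations suffice. The link between Gaussian kernels and Bargmann spaces is credited in [1] to Saitoh [8, p. 79]. What we add is the observation that the reproducing property on $X$ alone lets one argument cover both spaces.

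**Remark 3.7** Let us say precisely what is saved. The proof in [1] starts with a local estimate, based on Hardy's convexity theorem, which shows that $H_{\sigma,\mathbb C^d}$ is an RKHS. It then finds an ONB and the kernel of this space. Finally, it represents $H_\sigma(X)$ as a quotient, by restricting and taking real parts, and determines the extension of minimal norm.

The shortest proof of the whole theorem that we can assemble from the literature combines Minh's argument with a separate treatment of the complex space as in [5] or [6, Sect. 3]. To obtain the isometry, this treatment reduces to $d=1$, evaluates the moments $\int z^n\bar z^m e^{-2\sigma^2|z|^2}dz$ in polar coordinates, and passes to infinite sums. To show that the $e_\nu$ also span the complex space, it integrates a Taylor series term by term on bounded sets and then removes the truncation.

In our proof the argument for the real space is reused, and the only further calculation is Lemma 3.1. In particular, no inner product $\langle e_\nu,e_{\nu'}\rangle$ is ever computed, and all dimensions are handled together. For the real ONB alone we claim no gain over [2]–[4]. The gain is that the full theorem, and with it the description of $H_{\sigma,\mathbb C^d}$, costs only one short lemma more than that special case.

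## 4 Proofs

**Proof of Lemma 3.1:** Since $k_x=k_0(\cdot-x)$ and $\mu$ is invariant under real translations, we may assume $x=0$. The identity $(z-\bar z)^2-z^2-\bar z^2=-2|z|^2$ shows that
$$d\gamma:=|k_0|^2\,d\mu=\Bigl(\frac{2\sigma^2}{\pi}\Bigr)^d e^{-2\sigma^2|z|^2}\,dz$$
is a Gaussian probability measure. Hence $k_0\in H_{\sigma,\mathbb C^d}$, and the entire function $F:=g/k_0$ lies in $L_2(\gamma)\subset L_1(\gamma)$. As $\gamma$ is invariant under $z\mapsto e^{i\theta}z$, Fubini's theorem and the mean value property of $\zeta\mapsto F(\zeta z)$ give
$$\langle g,k_0\rangle=\int F\,d\gamma=\int\frac1{2\pi}\int_0^{2\pi}F(e^{i\theta}z)\,d\theta\,d\gamma(z)=F(0)=g(0).\qquad\blacksquare$$

**Proof of Theorem 3.2:** Let $(H,\mathbb K)$ be either $(H_\sigma(X),\mathbb R)$ or $(H_{\sigma,\mathbb C^d},\mathbb C)$. In the first case, $Sb$ and $k_x$ are restricted to $X$ whenever they are regarded as elements of $H$. By Definition 2.1 or Lemma 3.1, respectively, we have
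$$S\Phi(x)=k_x\in H\qquad\text{and}\qquad\langle g,k_x\rangle_H=g(x),\qquad x\in X,\ g\in H. \tag{3}$$

*Density.* The $\mathbb K$-linear span $D$ of $\{\Phi(x):x\in X\}$ is dense in $\ell_2(\mathbb K)$. Indeed, if $b\perp D$, then the entire function $Sb$ vanishes on $X$ by (2). The identity theorem gives $Sb=0$, and thus $b=0$.

*Isometry.* For $x,y\in X$, equations (3) and (1) give
$$\langle S\Phi(x),S\Phi(y)\rangle_H=k_x(y)=\langle\Phi(x),\Phi(y)\rangle,$$
so $S$ maps $D$ isometrically into $H$. Now let $b\in\ell_2(\mathbb K)$ and choose $b^{(n)}\in D$ with $b^{(n)}\to b$. Then $(Sb^{(n)})$ is a Cauchy sequence, so it has a limit in $H_\sigma(X)$ or $L_2(\mu)$, respectively. By (2) it also converges pointwise to $Sb$. The two limits agree, everywhere on $X$ in the first case and almost everywhere in the second. Since $Sb$ is entire, we obtain in both cases $Sb\in H$ and $\|Sb\|_H=\lim_n\|b^{(n)}\|=\|b\|$.

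*Surjectivity.* Let $g\in H$. The Riesz representation theorem in $\ell_2(\mathbb K)$ provides a $c\in\ell_2(\mathbb K)$ with $\langle g,Sb\rangle_H=\langle c,b\rangle$ for all $b\in\ell_2(\mathbb K)$. Taking $b=\Phi(x)$ and using (3) and (2), we find $g(x)=Sc(x)$ for all $x\in X$. This settles the first case. In the second, $g$ and $Sc$ are entire, so $g=Sc$ by the identity theorem. $\blacksquare$

**Proof of Theorem 3.3:** The isomorphisms of Theorem 3.2 map the standard ONBs of $\ell_2(\mathbb R)$ and $\ell_2(\mathbb C)$ to $(e_\nu|_X)$ and $(e_\nu)$, so these families are ONBs. Each $f\in H_\sigma(X)$ equals $Sb|_X$ for exactly one $b\in\ell_2(\mathbb R)$, and $b_\nu=\langle f,e_\nu|_X\rangle$ because inner products are preserved. Absolute convergence was noted after (2). Finally, $\sum_\nu b_\nu e_\nu$ converges in $H_{\sigma,\mathbb C^d}$ to $\hat f=Sb$, and hence $\hat f|_X=f$ and $\|\hat f\|=\|b\|=\|f\|$. $\blacksquare$

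**Proof of Corollary 3.4:** *i).* By Theorem 3.2 the space is complete, has the ONB $(e_\nu)$, and contains $k_w=S\Phi(w)$ for every $w\in\mathbb C^d$. For $g=Sb$ we get $\langle g,k_w\rangle=\langle b,\Phi(w)\rangle=g(w)$. The estimate follows from $\|k_w\|^2=k_w(w)=e^{4\sigma^2|\operatorname{Im}w|^2}$.

*ii).* Every $g\in H_{\sigma,\mathbb C^d}$ has the form $S(a+ic)$ with $a,c\in\ell_2(\mathbb R)$. Then $\operatorname{Re}g|_X=Sa|_X$, which equals $f$ if and only if $a=b$. In this case $\|g\|^2=\|b\|^2+\|c\|^2$, which is minimal exactly for $c=0$. $\blacksquare$

**Proof of Corollary 3.5:** By the identity theorem, $\hat f$ is a polynomial. Since $\hat f\in L_2(\mu)$ and the density of $\mu$ depends only on $\operatorname{Im}z$, Fubini's theorem gives a $y\in\mathbb R^d$ for which the polynomial $x\mapsto\hat f(x+iy)$ lies in $L_2(\mathbb R^d)$. This polynomial must be zero, and hence $\hat f=0$ and $f=0$. $\blacksquare$
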